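# Stacked Footprints: Sharp Tradeoffs Between Sparsity and Conditioning at a Discontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A jump in a signal of length $N$ generates up to $\log_2N$ Haar coefficients but only one footprint coefficient. The footprint basis, however, has condition number of order $N$. We determine what is possible between these extremes. For fixed $s$, the least condition number of a linear transform, redundant or not, in which every step has at most $s$ nonzero coefficients is of order $N^{2/(s+1)}$. Footprints stacked on nested blocks attain this order for odd $s$, and a change in the last tier attains it for even $s$. We then consider polynomial pieces of degree $D$ and condition number at most $N^\theta$, with $D$ and $\theta$ fixed and $N\to\infty$. The least number of nonzero coefficients, averaged over the location of the discontinuity, is $(D+1)(D+2)/(2\theta)$ up to an additive $D+1+o(1)$. Here the upper bound uses a slightly redundant frame. Sparsity refers throughout to exact zeros, and the $D+1$ numbers that store a global polynomial are not counted.

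**Index Terms**—Condition number, footprints, frames, lower bounds, piecewise polynomial signals, wavelets.

## I. Introduction

A good transform should describe the signals of interest with few coefficients, and it should not amplify perturbations. For signals with discontinuities, these requirements conflict. Orthonormal wavelets are perfectly conditioned, but a typical jump appears at every scale. Dragotti and Vetterli [1] removed this repetition by merging the wavelet coefficients of a jump into one vector, its *footprint*. Haar footprints, together with the scaling function, form a biorthogonal basis in which each jump costs one coefficient. Neighboring footprints are almost parallel, however, so this basis is badly conditioned.

This raises a natural question. If a jump may use two, three, or $s$ coefficients, how well conditioned can the transform be, and are footprints still the right building blocks?

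We show that, for fixed $s$, the optimal condition number has order $N^{2/(s+1)}$ (Theorem 1). The construction stacks several tiers of footprints. The main difficulty is the converse, which must cover transforms with no locality, nesting, or shift structure.

For pieces of degree $D$, we determine the tradeoff for the average location up to an additive constant, when the condition number is a fixed power of $N$ (Theorem 2). The governing constant is $(D+1)(D+2)/2$. Spending $D+1$ coefficients on each tier would suggest $(D+1)^2$. The saving comes from spreading the degrees of freedom of a polynomial over $D+1$ different scales.

The closest lower bound we know is due to Kashin [2], [3]. In any orthonormal system of $L^2[0,1]$, the worst $n$-term error for indicators of intervals is at least $C^{-n}$. This concerns condition number one. The compression loss of particular orthonormal transforms on signals with jumps is studied in [4] and [5]. Trees of large arity are familiar from the partial-sums problem, where query cost is traded against update cost [6], and from multilevel preconditioning [7], [8]. Our constructions borrow from both. We know of no earlier determination of the tradeoff between sparsity and conditioning over all transforms.

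Section II formulates the problem. Section III treats piecewise constant signals, and Section IV treats piecewise polynomial signals. Section V gives two applications, and Section VI concludes. The longer proofs are in the appendices.

## II. Sparsity and Conditioning of Footprints

### A. Preliminaries

Signals are vectors $x[1],\dots,x[N]$ with the Euclidean norm. Intervals consist of integers, and $|W|$ is the number of elements of $W$. Put $r=D+1$, and let $\Pi$ be the space of sampled polynomials of degree at most $D$. For a *location* $t\in[1,N-1]$, let $u_t$ be the indicator of $[1,t]$. A signal with one polynomial discontinuity has the form $p\,u_t+p'$ with $p,p'\in\Pi$.

*Definition 1:* A *detail transform* is a real matrix $T$ with $N$ columns and kernel $\Pi$. Its condition number $\kappa(T)$ is the ratio of its largest and smallest nonzero singular values. A row $\varphi_i$ is *active* at $t$ if $\langle\varphi_i,p\,u_t\rangle\ne0$ for some $p\in\Pi$. We write $s(t)$ for the number of active rows, and $s_{\max}(T)$ and $s_{\rm av}(T)$ for its maximum and mean over $t$.

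The number of rows is unrestricted. A signal with $K$ discontinuities has at most $Ks_{\max}(T)$ nonzero coefficients. After rescaling, a detail transform with $\kappa(T)\le\kappa$ satisfies

$$\|Tx\|\ge \operatorname{dist}(x,\Pi)\ \text{ for all }x,\qquad \|\varphi_i\|\le\kappa\ \text{ for all }i. \tag{1}$$

Our lower bounds use only (1), with $\kappa\ge1$. They therefore also apply to the analysis operator of any basis or frame of $\mathbb R^N$, whether or not it has vanishing moments.

### B. The Footprint Basis

At full depth, the Haar footprints of [1] are, up to sign, the vectors $u_t-t/N$ scaled to unit norm. The following computation is a discrete form of a classical one [9].

*Proposition 1:* These $N-1$ vectors have condition number $\sqrt{N(N-1)/2}$.

*Proof:* The Gram matrix of the unscaled vectors is the inverse of the Dirichlet second-difference matrix. After scaling, the inverse Gram matrix is therefore similar to

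$$f(t)\mapsto \frac{t(N-t)}{N}\,\bigl(2f(t)-f(t-1)-f(t+1)\bigr),\qquad f(0)=f(N)=0 .$$

On the polynomials of degrees $j=2,\dots,N$ that vanish at $0$ and $N$, this map is triangular with diagonal entries $j(j-1)/N$. ∎

## III. Piecewise Constant Signals

In this section $D=0$, and $\bar x_I$ denotes the mean of $x$ on $I$.

### A. Stacked Footprints

Split a block $I$ into consecutive children $I_1,\dots,I_n$ whose lengths differ by at most one, and let $h$ be the smallest length. To this split we attach the coefficients

$$\sqrt h\,(\bar x_{I_j}-\bar x_{I_{j+1}}),\qquad 1\le j<n. \tag{2}$$

Their synthesis vectors are multiples of the footprints of the block $I$ at the boundaries between children.

*Definition 2:* Let $k=\lceil N^{1/(s+1)}\rceil$ and $m=\lceil s/2\rceil$. Starting from $[1,N]$, perform $m-1$ rounds in which every block $I$ is split into $\min(k^2,|I|)$ children, and record (2). The *stacked footprint transform* is completed by a last tier.

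- If $s$ is odd, the remaining blocks have at most $k^2$ samples. Split them into single samples and record (2).
- If $s$ is even, they have at most $k^3$ samples. Cut each into at most $k$ pieces of at most $k^2$ samples. Record the differences of adjacent samples within each piece, and the differences of the first samples of adjacent pieces.

*Proposition 2:* This is a detail transform with $N-1$ rows, $s_{\max}\le s$, and condition number at most $14N^{2/(s+1)}$.

*Proof:* In each tier, a step is nonconstant on at most one block. Its means on the children have the form $1,\dots,1,\lambda,0,\dots,0$, so at most two of the differences (2) are nonzero. The last tier contributes at most one coefficient for odd $s$, and at most one of each kind for even $s$. Thus $s_{\max}\le s$.

Write $x-\bar x_{[1,N]}$ as an orthogonal sum of vectors $y_I$. Here $y_I=\sum_j(\bar x_{I_j}-\bar x_I)\mathbf 1_{I_j}$ for a split, and $y_I=(x-\bar x_I)\mathbf 1_I$ in the last tier. Each $y_I$ ranges over a space whose dimension is the number of coefficients attached to $I$, so there are $N-1$ rows. Let $E_I$ be the sum of squares of these coefficients. We claim that

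$$\|y_I\|^2/(2k^4)\le E_I\le6\|y_I\|^2. \tag{3}$$

The upper bound holds because each mean or sample enters at most three differences. For a split,

$$\|y_I\|^2\le2h\sum_j(\bar x_{I_j}-\bar x_{I_1})^2\le2k^4E_I .$$

In the even last tier, compare each sample with the first sample of its piece, and that sample with the first of the block. If $E'$ and $E''$ are the energies of the two kinds of difference, this gives

$$\|y_I\|^2\le2k^2\cdot k^2E'+2k^3\cdot kE''=2k^4E_I .$$

Summing (3) gives $\kappa(T)\le\sqrt{12}\,k^2\le14N^{2/(s+1)}$. ∎

### B. Optimality

A coarse tier spends two coefficients on a jump because one coefficient must fade while the next takes over. One might hope to make these transitions narrow and to stagger them across tiers. The next theorem shows that no design improves the exponent.

**Theorem 1:** Let $N\ge2$ and $s\ge1$. If $T$ satisfies (1) with $D=0$ and $s_{\max}(T)\le s$, then

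$$\kappa\ge(1502\,s^2)^{-2}N^{2/(s+1)} .$$

Hence the least condition number $\kappa^*(N,s)$ of a detail transform with $s_{\max}\le s$ satisfies

$$(1502\,s^2)^{-2}\,N^{2/(s+1)}\le\kappa^*(N,s)\le14\,N^{2/(s+1)} .$$

*Proof:* See Appendix A. ∎

For $s=1,2,3,4$, the optimal orders are $N$, $N^{2/3}$, $N^{1/2}$, and $N^{2/5}$. The original footprint basis is thus optimal up to a constant for $s=1$, and redundancy does not change the order for any fixed $s$. The theorem also gives $\log\kappa^*\sim 2\log N/(s+1)$ whenever $s\log(s+1)=o(\log N)$.

## IV. Piecewise Polynomial Signals

Fix $D\ge0$ and $\theta>0$, and put

$$A=\frac{(D+1)(D+2)}{2\theta}.$$

### A. Average Location

**Theorem 2:** Let $\sigma_N$ be the infimum of $s_{\rm av}(T)$ over detail transforms with $\kappa(T)\le N^\theta$. Then

$$\lceil A\rceil\le\liminf_{N\to\infty}\sigma_N\le\limsup_{N\to\infty}\sigma_N\le\lfloor A\rfloor+D+1 .$$

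The upper bound holds with transforms that have $N+o(N)$ rows.

*Proof:* See Appendices B and C. ∎

The constant comes from a volume count. At most locations, the rows of scale at most $H$ must detect all $r$ parameters of a discontinuity, with strengths proportional to $H,H^2,\dots,H^r$. The product of these strengths is $H^{r(r+1)/2}$, and one more active row multiplies the available volume by at most $O(\kappa)$.

The matching construction has one active row per tier at most locations, except in the finest tier. Each such row comes from a windowed polynomial whose $D$ roots are set by the $D$ preceding tiers. Products of this form are familiar from Marsden's identity for B-splines [10]. Here their roots run across scales.

For $D=0$, $\theta<2$, and $2/\theta$ not an integer, both counts are determined as $N\to\infty$. The worst location needs $\lfloor2/\theta\rfloor$ coefficients, while the average location needs $\lceil1/\theta\rceil$. A bound on the average count therefore cannot prove Theorem 1.

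### B. Worst Location

A standard multilevel construction bounds the gap between the two counts for every degree.

*Proposition 3:* For all large $N$, the least value of $s_{\max}(T)$ over detail transforms with $\kappa(T)\le N^\theta$ lies between $A$ and $2A+D+1$.

*Proof:* The lower bound follows from Theorem 2, since $s_{\max}$ is an integer.

Let $m=\lfloor r/\theta\rfloor+1$, $M=\lceil N^{1/m}\rceil$, and $x_0=x$. Obtain $x_{j+1}$ by summing $x_j$ over consecutive full blocks of length $M$ and dividing by $\sqrt M$. Let $Tx$ list the $r$th differences $\nabla^rx_j$ for $0\le j<m$. Block summation maps polynomials bijectively to polynomials, and $\|T\|\le2^r\sqrt m$.

If $x$ has one discontinuity, each $x_j$ with $j\ge1$ is polynomial on either side of a single sample. Hence $s_{\max}\le r+(m-1)(r+1)\le2A+r$.

Consider $r$ consecutive blocks, with any leftover samples appended to the last such group. By $r$ summations, $x_j$ is there a polynomial plus an error of norm at most $CM^r$ times the local norm of $\nabla^rx_j$. The norm of the polynomial is at most $C$ times that of its $r$ normalized block sums. Indeed, block averaging acts on the powers of $n/M$ by a unit triangular matrix with bounded entries. Summing squares over the groups gives

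$$\|x_j\|\le C\bigl(M^r\|\nabla^rx_j\|+\|x_{j+1}\|\bigr).$$

Since $x_{m-1}$ has length at most $M$, we can subtract a polynomial from $x$ so that $\|x_{m-1}\|\le M^r\|\nabla^rx_{m-1}\|$. Thus $\kappa(T)=O(N^{r/m})$, and $r/m<\theta$. ∎

## V. Applications

### A. Noise Amplification

Fix $s$. Suppose that every step has at most $s$ nonzero coefficients, and that a linear decoder of norm at most one recovers $x-\bar x_{[1,N]}$ from $Tx$. Then the first condition in (1) holds.

Under white noise of unit variance, coefficient $i$ has standard deviation $\|\varphi_i\|$. By Theorem 1, for large $N$ some coefficient has standard deviation at least $c_sN^{2/(s+1)}$. A rescaled stacked footprint transform attains this order.

### B. Sparse Preconditioners

Let $(Bx)[t]=x[t]-x[t+1]$, so that $BB^{\mathsf T}$ is the Dirichlet Laplacian on $N-1$ points.

*Corollary 1:* Fix $s$. Among matrices $Z$ of full column rank with at most $s$ nonzero entries per column, the least ratio of the extreme eigenvalues of $Z^{\mathsf T}Z\,BB^{\mathsf T}$ has order $N^{4/(s+1)}$.

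*Proof:* The detail transforms for $D=0$ are exactly the matrices $T=ZB$ with $Z$ of full column rank. Column $t$ of $Z$ is $Tu_t$, and the eigenvalue ratio is $\kappa(T)^2$. Apply Theorem 1. ∎

This covers every diagonally scaled additive preconditioner of the kind in [7] and [8] for which each grid point lies in at most $s$ supports, even when the generating functions are arbitrary.

## VI. Conclusions

For steps and fixed sparsity $s$, stacked footprints are optimally conditioned up to a constant factor among all linear transforms. For polynomial discontinuities and condition number $N^\theta$, the optimal average count is $(D+1)(D+2)/(2\theta)$ up to an additive constant.

Two questions remain open for $D\ge1$. Proposition 3 leaves a factor of two in the worst-case count, and we have not shown that a basis can attain the upper bound of Theorem 2.

## Appendix A: Proof of Theorem 1

The upper bound is Proposition 2. Assume (1) and $s_{\max}(T)\le s$.

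### A. Resistance of an Interval

Put $c_i(t)=\langle\varphi_i,u_t\rangle$. For a signed measure $\nu$ on locations, put

$$x_\nu=\sum_t\nu(t)u_t,\qquad c_i(\nu)=\langle\varphi_i,x_\nu\rangle .$$

For an interval $W$, let $e_i(W)=\sum_{n\in W}\varphi_i[n]^2$. By Cauchy–Schwarz,

$$|c_i(t)-c_i(t')|^2\le|t-t'|\,e_i(W)\qquad(t,t'\in W). \tag{4}$$

For a set $F$ of rows, define the *resistance*

$$\rho_F(W)=\min_\nu\sum_{i\notin F}\frac{c_i(\nu)^2}{e_i(W)},$$

where $\nu$ ranges over probability measures on $W$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. The resistance has three properties.

- **(R1)** If every $c_i$ with $i\notin F$ has a zero in $W$, then $\rho_F(W)\le s|W|$.
- **(R2)** If $W_j\subset W$ are disjoint intervals with $\rho_F(W_j)\le1/g_j$, then $\rho_F(W)\le1/\sum_jg_j$.
- **(R3)** A minimizer satisfies $\sum_{i\notin F}c_i(\nu)^2\le\kappa^2\rho_F(W)$.

For (R1), take a point mass and use (4). Property (R3) follows from $e_i(W)\le\kappa^2$. Property (R2) is the rule for resistors in parallel. To prove it, mix the minimizers $\nu_j$ with weights $\lambda_j=g_j/\sum_lg_l$ and use

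$$c_i\Bigl(\sum_j\lambda_j\nu_j\Bigr)^2\le e_i(W)\sum_j\lambda_j^2\,\frac{c_i(\nu_j)^2}{e_i(W_j)} .$$

In particular, enlarging $W$ does not increase its resistance.

### B. The Induction

Set

$$\beta=150s,\qquad\gamma=4s\beta^2,\qquad L=\lceil1500s^2\sqrt\kappa\,\rceil .$$

Then

$$L\ge10s\beta,\qquad L^4>800s^3\gamma\kappa^2. \tag{5}$$

Say that $(W,F)$ has *budget* $b$ if $|F|=s-b$ and every row of $F$ is active throughout $W$. For $0\le b\le s$, we prove two statements about all pairs of budget $b$:

- $(\mathrm P_b)$ If $|W|\ge\beta L^b$, then $\rho_F(W)\le\gamma L^{2b-2}/|W|$.
- $(\mathrm Q_b)$ $|W|\le L^{b+1}$.

Applying $(\mathrm Q_s)$ to $([1,N-1],\emptyset)$ gives $N\le(L+1)^{s+1}$, which proves the theorem.

*Budget $0$.* All $c_i$ with $i\notin F$ vanish on $W$, so $\rho_F(W)=0$. The steps are linearly independent modulo constants. By (1), the vectors $Tu_t$ with $t\in W$ are therefore independent, and they are supported on $F$. Hence $|W|\le s$.

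*Proof of $(\mathrm P_1)$.* By the last bound, every $c_i$ with $i\notin F$ has a zero among any $s+1$ consecutive locations of $W$. Then (R1) and (R2) give $\rho_F(W)\le2s(s+1)^2/|W|\le\gamma/|W|$.

*$(\mathrm P_b)$ implies $(\mathrm Q_b)$.* Suppose $|W|>L^{b+1}$. Then $W$ contains $2s+3$ consecutive intervals of length

$$\ell=\lfloor L^{b+1}/(5s)\rfloor\ge L^{b+1}/(10s)\ge\beta L^b .$$

Let $\nu_1,\dots,\nu_{s+1}$ be minimizers for the even-numbered intervals. Choose a unit vector $a$ such that $\nu=\sum_ja_j\nu_j$ has $c_i(\nu)=0$ for all $i\in F$.

The signal $x_\nu$ is constant on each odd-numbered interval, and successive values differ by $a_j$. We use the elementary inequality

$$\sum_j(y_j-y_{j+1})^2\le4\sum_jy_j^2. \tag{6}$$

Together with (1), (R3), and $(\mathrm P_b)$, it gives

$$\ell/4\le\operatorname{dist}(x_\nu,\Pi)^2\le\|Tx_\nu\|^2\le(s+1)\kappa^2\gamma L^{2b-2}/\ell .$$

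Hence $L^4\le800s^3\gamma\kappa^2$, contrary to (5).

### C. Proof of $(\mathrm P_b)$ for $b\ge2$

Assume both statements for smaller budgets. Let $|W|\ge\beta L^b$, and put $q=L^{b-1}$.

A *run* of a row $i\notin F$ is a maximal subinterval of $W$ on which that row is active. By $(\mathrm Q_{b-1})$, runs have length at most $L^b$. By $(\mathrm Q_{b-2})$, runs of different rows share at most $q$ locations. Call a run *long* if its length is at least $\beta q$.

Cover at least half of $W$ by disjoint blocks of length $\beta q$. If the blocks contained in no run have total length at least $|W|/4$, then (R1) and (R2) give $\rho_F(W)\le4s\beta^2q^2/|W|$, as required. We may therefore assume that long runs cover at least $|W|/4$ locations.

For a long run $R$ of length $h$, let $R^+$ and $3R$ be its extensions by $1$ and by $h$ on each side. Put $w=\lceil\beta q^2/h\rceil$, so that

$$\beta L^{b-2}\le w\le q,\qquad w\le2\beta q^2/h .$$

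If $3R\subset W$, call $R$ *soft* when $\rho_F(R^+)\le6sw$, and *stiff* otherwise.

*Lemma 1:* There are no $s+1$ stiff runs whose extensions $3R$ are disjoint.

*Proof:* Let $R=[u,v]$ be a stiff run of row $i_0$, so that $c_{i_0}(u-1)=c_{i_0}(v+1)=0$. Let $Z_1=[u,u+w-1]$. Some row $i_1\notin F\cup\{i_0\}$ is active throughout $Z_1$. Otherwise, (R1) on $[u-1,u+w-1]$ would make $R$ soft.

Let $u'$ be the right end of the run of $i_1$ that contains $Z_1$. Then $w\le u'-u+1\le q$ and $c_{i_1}(u'+1)=0$. Put $Z_2=[u'-w+1,u']$ and $F'=F\cup\{i_0,i_1\}$.

Both pairs $(Z_j,F')$ have budget $b-2$. By $(\mathrm P_{b-2})$, their resistances are at most

$$\tau=\frac{\gamma L^{2b-6}}{w}\le\min\Bigl(w,\ \frac{\gamma h}{\beta L^4}\Bigr).$$

Let $\nu_1$ and $\nu_2$ be minimizers. By (4),

$$c_{i_0}(\nu_1)^2\le w\,e_{i_0}(R^+),\qquad c_{i_1}(\nu_2)^2\le w\,e_{i_1}(R^+).$$

If $|c_{i_1}(\nu_1)|\le2|c_{i_1}(\nu_2)|$, testing with $\nu_1$ gives $\rho_F(R^+)\le\tau+w+4w\le6w$, which contradicts stiffness. Hence $\lambda=c_{i_1}(\nu_2)/c_{i_1}(\nu_1)$ is defined and satisfies $|\lambda|<1/2$.

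The signed measure

$$\mu^-=(\nu_2-\lambda\nu_1)/(1-\lambda)$$

has mass one, is supported on the first $q$ locations of $R$, and satisfies $c_{i_1}(\mu^-)=0$. By (R3),

$$\sum_{i\notin F\cup\{i_0\}}c_i(\mu^-)^2\le9\kappa^2\tau .$$

The mirror argument gives a measure $\mu^+$ of mass one on the last $q$ locations, with the same bound. Choose $\alpha^2+\alpha'^2=1$ so that $\mu_R=\alpha\mu^-+\alpha'\mu^+$ has $c_{i_0}(\mu_R)=0$. Then

$$\sum_{i\notin F}c_i(\mu_R)^2\le\frac{18\kappa^2\gamma}{\beta L^4}\,h. \tag{7}$$

Now suppose that $R_1,\dots,R_{s+1}$ are stiff, with lengths $h_j$ and disjoint extensions. Choose $a\ne0$ so that $\nu=\sum_ja_j\mu_{R_j}$ has $c_i(\nu)=0$ for all $i\in F$.

The signal $x_\nu$ is constant on each outer third of $3R_j$. It is also constant on $R_j$ with its first and last $q$ samples removed. These three sets have at least $h_j/2$ samples each, and the two differences between successive values have squares summing to $a_j^2$. By (6), (1), and (7),

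$$\frac18\sum_ja_j^2h_j\le\|Tx_\nu\|^2\le(s+1)\frac{18\kappa^2\gamma}{\beta L^4}\sum_ja_j^2h_j .$$

Thus $L^4\le2\gamma\kappa^2$, contrary to (5). ∎

We finish with the Vitali covering lemma: a finite family of intervals has a disjoint subfamily whose triples cover its union.

Applied to the intervals $3R$, together with Lemma 1, it shows that stiff runs cover at most $9sL^b$ locations. Long runs with $3R\not\subset W$ cover at most $4L^b$. Since $13sL^b\le|W|/8$, soft runs cover at least $|W|/8$ locations.

A second application gives soft runs with disjoint extensions $R^+$ and $\sum|R^+|\ge|W|/24$. Hence $\sum|R|\ge|W|/48$. Each of these runs has $\rho_F(R^+)\le12s\beta q^2/|R|$. By (R2),

$$\rho_F(W)\le576\,s\beta q^2/|W|\le\gamma q^2/|W| .$$

This is $(\mathrm P_b)$, and the induction is complete. ∎

## Appendix B: Lower Bound in Theorem 2

Assume (1) with $\kappa=N^\theta$. We may assume $s_{\rm av}(T)\le S:=\lceil A\rceil$. A *run* is now a maximal interval of locations on which a given row is active. The lengths of all runs sum to at most $SN$.

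### A. Local Gram Matrices

For a run $R$ of row $i$, put $\eta_R=\|\varphi_i\mathbf 1_R\|/\sqrt{|R|}$. The row is inactive just before $R$, or $R$ starts at $1$. Hence, for $t\in R$ and $p\in\Pi$,

$$\langle\varphi_i,p\,u_t\rangle=\sum_{n\in R,\ n\le t}\varphi_i[n]\,p(n).$$

In particular, $\eta_R>0$. Define $v_{R,t}\in\mathbb R^r$ by

$$v_{R,t}[d]=\eta_R^{-1}\langle\varphi_i,(t-\cdot)^du_t\rangle,\qquad0\le d\le D .$$

By Cauchy–Schwarz, $|v_{R,t}[d]|\le|R|^{d+1}$. Put

$$G_t(H)=\sum_{R\ni t,\ |R|\le H}v_{R,t}v_{R,t}^{\mathsf T},\qquad\Lambda_H=\operatorname{diag}(H,H^2,\dots,H^r).$$

For a constant $\delta>0$ chosen below, call $t$ *$H$-deficient* if $G_t(H)\succeq(\delta/\kappa)^2\Lambda_H^2$ fails.

Fix $\epsilon>0$ with $1/\epsilon$ an integer. Our *scales* are the numbers $H=2^jH_0\le N$, where $j\ge0$ and $H_0=r/\epsilon$. At scale $H$, tile the positive integers by cells of length $h=\epsilon H$. A cell is *inner* if it and both its neighbors lie in $[1,N]$. An inner cell is *heavy* if it contains at least $\epsilon h$ locations that are $H$-deficient. Let $n_H$ be the number of runs longer than $H$.

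*Lemma 2:* If $\delta=\delta(\epsilon,r)$ is small enough, there are at most $3n_H$ heavy cells.

*Proof:* Otherwise, choose $n_H+1$ heavy cells whose indices agree modulo three. For each deficient $t$ in them, choose $a_t$ with

$$\|\Lambda_Ha_t\|=1,\qquad a_t^{\mathsf T}G_t(H)a_t<\delta^2/\kappa^2,$$

and put $p_t(n)=\sum_da_t[d](t-n)^d$. Below, $c$ denotes positive constants that depend only on $\epsilon$ and $r$.

Let $t$ lie in the cell $I$, with neighbors $I^-$ and $I^+$. The norm of a polynomial on either neighbor is comparable to $\sqrt h$ times the norm of its coefficients in the variable $(t-n)/h$. To see this, split the neighbor into $h/r$ progressions of $r$ points with step $h/r$, and interpolate on each. In particular, $\|p_t\mathbf 1_{I^-}\|\ge cH^{-1/2}$.

In an $r$-dimensional Euclidean space, any vectors $z_t$ admit signs with $\|\sum\pm z_t\|\ge r^{-1}\sum\|z_t\|$: align them along the best coordinate axis. We can thus choose signs, over the deficient $t\in I$, so that $Q_I=\sum\pm p_t$ has norm at least $cH^{1/2}$ on $I^-$.

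The signal $x_I=\sum\pm p_tu_t$ equals $Q_I$ to the left of $I$ and zero to its right. Let $x=\sum_Ib_Ix_I$. On $I^-$ and $I^+$, this signal agrees with two polynomials that differ by $b_IQ_I$. Therefore

$$\operatorname{dist}(x,\Pi)^2\ge cH\sum_Ib_I^2. \tag{8}$$

Write $x=\sum_t\omega_tp_tu_t$. A run $R$ contributes $\eta_R\sum_{t\in R}\omega_t\langle a_t,v_{R,t}\rangle$ to the coefficient of its row. Choose $b\ne0$ so that the contributions of the $n_H$ runs longer than $H$ all vanish. The runs of any one row satisfy $\sum|R|\eta_R^2\le\kappa^2$. Cauchy–Schwarz now gives

$$\|Tx\|^2\le\kappa^2\sum_t\omega_t^2\,a_t^{\mathsf T}G_t(H)a_t\le\delta^2H\sum_Ib_I^2 .$$

For small $\delta$, this contradicts (1) and (8). ∎

### B. Exceptional Locations

A scale $H$ is *relevant* to $t$ if it is the largest scale $H_*$, or if $t$ lies in a run with length in $(H,2H]$. Call $t$ *exceptional* if it is deficient at a relevant scale.

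At each scale, at most three cells that meet $[1,N]$ are not inner. These cells and the heavy cells have total length at most

$$\sum_H\epsilon H(3n_H+3)\le\epsilon(6S+6)N .$$

In every other cell, the deficient fraction is below $\epsilon$. The cells that meet a run $R$ with $|R|\in(H,2H]$ have total length at most $3|R|$. Including the scale $H_*$, these cells account for at most $\epsilon(3S+1)N$ further exceptional locations. Altogether, at most $9\epsilon(S+1)N$ locations are exceptional.

### C. The Determinant

Let $t$ be nonexceptional. Order its runs by nondecreasing length, and let $v_1,\dots,v_{s(t)}$ be their vectors. Put

$$\Gamma_0=(\delta/\kappa)^2\Lambda_{H_0}^2,\qquad\Gamma_j=\Gamma_{j-1}+v_jv_j^{\mathsf T}.$$

If the $j$th run has length $\ell$, then $\Gamma_{j-1}\succeq(\delta/\kappa)^2\Lambda_H^2$ for some $H\ge\ell/2$. Indeed, take $H=H_0$ when $\ell\le H_0$, and otherwise take the relevant scale with $H<\ell\le2H$. The rank-one determinant formula gives

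$$\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=1+v_j^{\mathsf T}\Gamma_{j-1}^{-1}v_j\le1+r4^r\kappa^2/\delta^2 .$$

Also $\Gamma_{s(t)}\succeq(\delta/\kappa)^2\Lambda_{H_*}^2$, with $H_*>N/2$. Hence

$$\bigl(N/(2H_0)\bigr)^{r(r+1)}\le\bigl(1+r4^rN^{2\theta}/\delta^2\bigr)^{s(t)} .$$

Thus $s(t)\ge A-o(1)$ uniformly over nonexceptional $t$, and so $s(t)\ge\lceil A\rceil$ for large $N$. Average over $t$, and then let $\epsilon\to0$. ∎

## Appendix C: Upper Bound in Theorem 2

Let $m=\lfloor A\rfloor+1$ and $0<\epsilon<1/4$. Put $M=N^{1/m}$ and $\ell_k=M^{m-k}$ for all integers $k$. We take $N$ large, and in particular $M\ge16$. Constants may depend on $r$, $m$, and $\epsilon$.

Write $\nabla g[n]=g[n]-g[n-1]$ and $\Omega=[1,N-r]$. If a sequence $c$ is supported in $\Omega$, then $\nabla^rc$ is supported in $[1,N]$ and is orthogonal to $\Pi$. This row is inactive at $t$ whenever $c$ vanishes on $[t-r+1,t]$, since then $(\nabla^rc)\,u_t=\nabla^r(c\,u_t)$.

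### A. The Rows

Take a smooth $\psi\ge0$ that is supported in $[-\epsilon,1+\epsilon]$ and whose integer translates sum to one. A *chain* of length $k<m$ is an integer vector $\mathbf j=(j_1,\dots,j_k)$ for which

$$\Psi_{\mathbf j}(t)=\prod_{a=1}^k\psi(t/\ell_a-j_a)$$

is nonzero somewhere on $\Omega$. Define nodes $z_a=(j_a-2)\ell_a$ for $1\le a\le k$, and $z_a=-2\ell_a$ for $a\le0$. If $t\in\Omega$ and $\Psi_{\mathbf j}(t)\ne0$, then

$$\ell_a\le t-z_a\le4\ell_a. \tag{9}$$

Put

$$q_k(t)=\prod_{a=k-r+1}^{k-1}\frac{t-z_a}{\ell_a},\qquad c_{\mathbf j}=\ell_k^{\,r-1/2}\,\Psi_{\mathbf j}\,q_k .$$

The transform $T$ has two kinds of rows:

- $\nabla^rc_{\mathbf j}$, for each chain of length $1\le k<m$ such that $c_{\mathbf j}$ vanishes at all integers outside $\Omega$;
- $\nabla^r\mathbf 1_{\{t\}}$, for each $t\in\Omega$.

There are $N+O(N/M)$ rows. The $r$th derivative of $c_{\mathbf j}$ is $O(\ell_k^{-1/2})$ on a support of length $O(\ell_k)$, so every row has norm $O(1)$. Each sample lies in the supports of $O(1)$ rows. Hence $\|T\|=O(1)$.

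Suppose that $t$ is farther than $\epsilon\ell_k+r$ from $\ell_k\mathbb Z$ for every $1\le k<m$. Then at most one chain of each length is active at $t$, so $s(t)\le m-1+r$. The other locations form a fraction at most $2m\epsilon+o(1)$ and have $s(t)\le2^m+r$. Therefore

$$s_{\rm av}(T)\le m-1+r+m2^{m+1}\epsilon+o(1). \tag{10}$$

### B. A Telescoping Expansion

Let $y\perp\Pi$, extended by zero. We expand $y$ in the rows with small coefficients. For real $\tau$, define the polynomial

$$p_\tau(\zeta)=\sum_{n\le\tau}y[n]\binom{\zeta-n+r-1}{r-1}.$$

It vanishes identically for $\tau\le0$ and for $\tau\ge N$. The sequence $g[t]=p_t(t)$ is the $r$-fold running sum of $y$, so $\nabla^rg=y$. It is supported in $\Omega$, because the binomial vanishes at $\zeta-n=-1,\dots,-(r-1)$.

Fix $t\in\Omega$ and a chain of length $m-1$ with $\Psi_{\mathbf j}(t)\ne0$. Put $z_a=t-2\ell_a$ for $a\ge m$. Then (9) holds for all $a$, and $q_n$ is defined for all $n$.

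Put $\tau_0=0$ and $\tau_m=t$. For $1\le k<m$, put $\tau_k=j_k\ell_k$ if $\psi(\cdot/\ell_k-j_k)$ vanishes at all integers outside $\Omega$. Otherwise, let $\tau_k$ be whichever of $0$ and $N$ is nearer to $j_k\ell_k$. In every case $|\tau_k-t|=O(\ell_k)$. With $d_k=p_{\tau_k}-p_{\tau_{k-1}}$, we have

$$g[t]=\sum_{k=1}^md_k(t).$$

Let $\mathcal C_k$ be the complex circle $|\zeta-t|=\ell_{k-1}/2$. By Cauchy–Schwarz,

$$|d_k(\zeta)|\le C\ell_{k-1}^{\,r-1/2}\,Y_k(t)\qquad(\zeta\in\mathcal C_k), \tag{11}$$

where $Y_k(t)$ is the norm of $y$ on the samples within $C\ell_{k-1}$ of $t$.

*Lemma 3:* We have $d_k=\sum_{n=k}^{k+r-1}b_{k,n}q_n$. For $n<m$, the coefficient $b_{k,n}$ depends only on $y$ and $j_1,\dots,j_n$. With $e=n-k$,

$$|b_{k,n}|\le C\ell_{k-1}^{\,r-1/2}\,M^{-e(e+1)/2}\,Y_k(t).$$

*Proof:* By (9), the nodes are distinct, and $\mathcal C_k$ encloses exactly those $z_a$ with $a\ge k$. For $k\le n<k+r$, define

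$$\lambda_n(p)=\frac1{2\pi i}\oint_{\mathcal C_k}\frac{p(\zeta)}{q_n(\zeta)}\Bigl(\frac1{\zeta-z_n}-\frac1{\zeta-z_{n-r}}\Bigr)d\zeta .$$

Clearly $\lambda_n(q_n)=1$. Let $k\le n'<k+r$ with $n'\ne n$. If $n'>n$, the zeros of $q_{n'}$ cancel all the poles $z_k,\dots,z_n$ inside the circle. If $n'<n$, they cancel all the poles $z_{n-r},\dots,z_{k-1}$ outside it, and the integrand is $O(\zeta^{-2})$ at infinity. In both cases $\lambda_n(q_{n'})=0$.

Thus $q_k,\dots,q_{k+r-1}$ form a basis of the polynomials of degree below $r$, and $b_{k,n}=\lambda_n(d_k)$. The residues involve only $d_k$ and the nodes $z_a$ with $a\le n$. This gives the stated dependence.

On the circle, $|\zeta-z_a|\ge\ell_a/2$ for $a<k$, and $|\zeta-z_a|\ge\ell_{k-1}/4$ for $a\ge k$. Hence $|q_n(\zeta)|\ge4^{-r}M^{1+2+\dots+e}$, and the factor in parentheses is $O(1/\ell_{k-1})$. Now apply (11). ∎

### C. The Condition Number

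Multiply the identity $g[t]=\sum_{k,n}b_{k,n}q_n(t)$ by $\Psi_{\mathbf j}(t)$, and sum over the chains of length $m-1$. These weights sum to one.

*Terms with $n<m$.* Summing out $j_{n+1},\dots,j_{m-1}$ leaves a combination of the $c_{\mathbf j}$ for chains of length $n$, with coefficients $\ell_n^{1/2-r}b_{k,n}$. If such a coefficient is nonzero, then $d_k\ne0$. The window at level $k$ or $k-1$ then vanishes at all integers outside $\Omega$, so $\nabla^rc_{\mathbf j}$ is a row of $T$.

For each chain, apply Lemma 3 at one point $t\in\Omega$ where $\Psi_{\mathbf j}(t)\ne0$. Each sample of $y$ enters $Y_k(t)$ for $O(\ell_{k-1}/\ell_n)$ chains. For fixed $k$ and $n$, the squares of the coefficients therefore sum to at most

$$C\Bigl(\frac{\ell_{k-1}}{\ell_n}\Bigr)^{2r}M^{-e(e+1)}\|y\|^2=CM^{(e+1)(2r-e)}\|y\|^2\le CM^{r(r+1)}\|y\|^2, \tag{12}$$

since $0\le e\le r-1$.

*Terms with $n\ge m$.* We assign these to $\mathbf 1_{\{t\}}$. By (9), $|q_n(t)|\le4^r$. The squares of these coefficients thus sum to at most $C\ell_{k-1}^{2r}M^{-e(e+1)}\|y\|^2$. Since $\ell_n\le1$, the bound (12) applies again.

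Both $g$ and its expansion vanish outside $\Omega$. Applying $\nabla^r$ gives $y=T^{\mathsf T}\alpha$ with $\|\alpha\|\le CM^{r(r+1)/2}\|y\|$. From $\|y\|^2=\langle\alpha,Ty\rangle$, we obtain

$$\|y\|\le CM^{r(r+1)/2}\|Ty\| .$$

Thus $\ker T=\Pi$ and $\kappa(T)=O(N^{r(r+1)/(2m)})$. Since $m>A$, this is at most $N^\theta$ for large $N$. Letting $N\to\infty$ and then $\epsilon\to0$ in (10) gives $\limsup\sigma_N\le\lfloor A\rfloor+r$. ∎
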